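# A SHORT PROOF OF COMETS' THEOREM ON DETECTING PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comets (1997) showed that, for a finite state Gibbs measure with finite range, translation invariant interaction, the frequencies of block averages of a local function in one sample estimate its large deviation rate function. The estimate is consistent up to a level set by the block size, away from the boundary of the domain of the rate function. We give a short proof of this theorem, including its uniformity statements, directly from the definition of a Gibbs measure.

*AMS subject classifications.* Primary 60G60; secondary 60F10, 62M30, 82B26.

*Key words and phrases.* Gibbs measures, phase transition, large deviations, Erdős–Rényi laws.

## 1. Introduction

A large sample of a random field contains many small windows, and some of them behave atypically. When the volume of the windows is logarithmic in that of the sample, the most atypical one is described by the law of Erdős and Rényi (1970), extended to Gibbs measures in Comets (1994). Comets (1997) counted the atypical windows instead and obtained a consistent estimator of the truncated rate function. An interval of zeros of the rate function signals that several phases coexist, so the estimator can reveal a phase transition from a single sample.

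The original proof starts from the uniform large deviation principle for empirical fields and the entropy formula for its rate function. It bounds the number of atypical windows from above by extracting a maximal well separated family of windows and summing over all possible families. A separate argument bounds it from below. Both arguments end with asymptotic computations on binomial tails, and the contraction principle then leads back to real averages. We know of no other proof. Related results were obtained by Jana and Rao (2007) for independent variables, and by Barral and Loiseau (2011) for disjoint blocks of a stationary mixing sequence. Their hypotheses do not cover a general Gibbs measure, which need be neither stationary nor mixing.

Our proof rests on one observation. Let $N$ count the occurrences of *any* event of probability $p$ among the $m$ windows. Then, almost surely, $\max(N,1)$ and $\max(mp,1)$ agree up to a factor $m^{o(1)}$. Both directions follow at once from Markov's inequality for $2^{\pm N}$, with $N$ restricted to a sublattice. There is no selection of windows, no corridor between them and no distinction between the cases $mp\gg1$ and $mp\ll1$. It then remains to insert the tail asymptotics of one real random variable. These are classical, but we prove them too, so that the argument uses no entropy, no empirical field and no quoted large deviation theorem.

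The individual devices are known. Splitting a dependent sum into classes goes back to Hoeffding (1963); see also Janson (2004). For Markov fields it is the coding method of Besag (1974). The closest use we know of is Lemma 3.1 of Csiszár and Talata (2006), which bounds pattern counts from below in windows of smaller order. The tail asymptotics are obtained by the subadditive method of Ruelle and Lanford [Lanford (1973), Lewis and Pfister (1995), Pfister (2002), Cerf and Petit (2011)]. Our contribution is to reduce Comets' theorem to the single two-sided estimate above.

Section 2 isolates the one property of Gibbs measures that we need, and Section 3 states the theorem. Section 4 gives the classical tail asymptotics. Section 5 contains the counting estimate and the proof of the theorem.

## 2. Gibbs measures

Let $\mathscr X_0$ be a finite set, $d\ge1$ and $\mathscr X=\mathscr X_0^{\mathbb Z^d}$, with shifts $(\theta_ix)_j=x_{i+j}$. Write $\Lambda_r=[-r,r]^d\cap\mathbb Z^d$, and let $\mathscr F_\Lambda$ be the $\sigma$-field generated by $x_\Lambda=(x_j)_{j\in\Lambda}$. The symbols $\vee$ and $\wedge$ denote maximum and minimum.

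Fix a real function $\phi$ of $x_V$, where $V\ni0$ is finite. For finite $\Lambda$ and a boundary condition $z\in\mathscr X$, put

$$
U_\Lambda=\sum_{i:\,(i+V)\cap\Lambda\ne\varnothing}\phi\circ\theta_i,\qquad
\Pi_\Lambda(x_\Lambda\mid z)=\frac{\exp U_\Lambda(x_\Lambda z_{\Lambda^c})}{Z_\Lambda(z)},
$$

where $Z_\Lambda(z)$ is the normalizing constant. A probability $P$ on $\mathscr X$ is a *Gibbs measure* if, for each finite $\Lambda$, the kernel $\Pi_\Lambda$ is the conditional law of $x_\Lambda$ given $\mathscr F_{\Lambda^c}$ [Georgii (1988)]. We fix such a $P$, not necessarily stationary, and write $E$ for its expectation.

**LEMMA 2.1.** *There are constants $K_r\ge1$ with $\ln K_r=o(|\Lambda_r|)$ such that, for all $B\in\mathscr F_{\Lambda_r}$ and $i\in\mathbb Z^d$,*

$$
K_r^{-1}P(B)\le P\big(\theta_i^{-1}B\mid\mathscr F_{(i+\Lambda_r)^c}\big)\le K_rP(B),\qquad P\text{-a.s.}\tag{2.1}
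$$

PROOF. Only $O(r^{d-1})$ terms of $U_{\Lambda_r}$ involve sites outside $\Lambda_r$. Changing the boundary condition therefore changes $U_{\Lambda_r}$, and hence $\ln Z_{\Lambda_r}$, by $O(r^{d-1})$ uniformly. Thus $\Pi_{\Lambda_r}(B\mid z)\le K_r\Pi_{\Lambda_r}(B\mid z')$ for all $B,z,z'$, with $\ln K_r=O(r^{d-1})$. Now $P(B)$ is an average of the numbers $\Pi_{\Lambda_r}(B\mid z)$. The middle term of (2.1) is one of these numbers, because $U_{i+\Lambda_r}=U_{\Lambda_r}\circ\theta_i$. □

Such bounds multiply over disjoint cubes. Let $h_1,\dots,h_k\ge0$ depend on the coordinates in pairwise disjoint cubes $C_1,\dots,C_k$, respectively, and let $c_j\ge0$ be constants. Then

$$
E(h_j\mid\mathscr F_{C_j^c})\le c_j\ \text{ a.s. for all }j\quad\Longrightarrow\quad E(h_1\cdots h_k)\le c_1\cdots c_k,\tag{2.2}
$$

and the same holds with both inequalities reversed. Indeed, $h_1\cdots h_{k-1}$ is $\mathscr F_{C_k^c}$-measurable, so the factors can be removed one at a time.

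## 3. The estimator of the rate function

Let $f$ be a real function of $x_W$, with $W$ finite and nonempty, and choose $w$ with $W\subset\Lambda_w$. The block average

$$
\bar f_l=|\Lambda_l|^{-1}\sum_{j\in\Lambda_l}f\circ\theta_j
$$

is $\mathscr F_{\Lambda_{l+w}}$-measurable and bounded by $b=\max|f|$. Its *rate function* is

$$
I_f(y)=-\lim_{\varepsilon\downarrow0}\limsup_{l\to\infty}|\Lambda_l|^{-1}\ln P\{|\bar f_l-y|\le\varepsilon\}\in[0,\infty].\tag{3.1}
$$

The domain $\operatorname{Dom}I_f=\{I_f<\infty\}$ is contained in $[-b,b]$, and $\partial\operatorname{Dom}I_f$ denotes its boundary.

Given window sizes $l(n)$, define

$$
T_n=\{i:\ i+\Lambda_{l(n)}+W\subset\Lambda_n\},\qquad m_n=|T_n|,
$$

$$
M_n'(y)=|\{i\in T_n:\ \bar f_{l(n)}\circ\theta_i\ge y\}|,\qquad M_n(y)=(M'_n(y)\vee1)\wedge(m_n-1).
$$

We only consider $n$ large enough that $m_n\ge2$.

**THEOREM 3.1** [Comets (1997), Theorem 3.1]. *Let $P$ be any Gibbs measure as in Section 2, let $f$ be as above and let $t>0$. Let $l(n)$ be integers with $l(n)\sim\frac12((d/t)\ln n)^{1/d}$. Then, $P$-a.s., for all $y\notin\partial\operatorname{Dom}I_f$,*

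$$
\lim_{n\to\infty}\frac1{\ln m_n}\ln\left\{\frac{M_n(y)}{m_n}\left[1-\frac{M_n(y)}{m_n}\right]\right\}=-\min\{t^{-1}I_f(y),1\},\tag{3.2}
$$

*and the convergence is uniform on every closed set disjoint from $\partial\operatorname{Dom}I_f$. If $I_f\ge t$ on $\partial\operatorname{Dom}I_f$, then $P$-a.s. the convergence is uniform on $\mathbb R$.*

The original statement also assumes that $l(n)$ is nondecreasing, which we do not need. Since $m_n\sim|\Lambda_n|$, the hypothesis on $l(n)$ gives

$$
\ln m_n\sim d\ln n\sim t\,|\Lambda_{l(n)}|.\tag{3.3}
$$

## 4. Large deviations for one block

The next lemma also follows from the large deviation principle quoted in Comets (1997). A reader who accepts that input can go directly to Section 5.

**LEMMA 4.1.** *The function $I_f$ is lower semicontinuous and convex, and it vanishes at some point $y_0$. For $y\notin\partial\operatorname{Dom}I_f$,*

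$$
\lim_{l\to\infty}\frac{\ln P\{\bar f_l\ge y\}}{|\Lambda_l|}=-I_f(y\vee y_0),\qquad
\lim_{l\to\infty}\frac{\ln P\{\bar f_l<y\}}{|\Lambda_l|}=-I_f(y\wedge y_0).\tag{4.1}
$$

PROOF. *Upper bound.* If $I_f(y)>c$, then by (3.1) some open interval $O\ni y$ satisfies $\limsup_l|\Lambda_l|^{-1}\ln P\{\bar f_l\in O\}<-c$. Hence $I_f>c$ on $O$, which proves lower semicontinuity. If $I_f>c$ on a closed set $F$, finitely many such intervals cover $F\cap[-b,b]$. Therefore

$$
\limsup_{l\to\infty}|\Lambda_l|^{-1}\ln P\{\bar f_l\in F\}\le-\inf_FI_f.\tag{4.2}
$$

Taking $F=[-b,b]$ shows that the minimum of $I_f$ is $0$.

*Lower bound and convexity.* Let $u_1,u_2\in\operatorname{Dom}I_f$ and $0<\varepsilon<1$. For $k=1,2$, by (3.1) and $\ln K_r=o(|\Lambda_r|)$, we can fix a large $l_k$ such that $r_k=l_k+w$ and $B_k=\{|\bar f_{l_k}-u_k|\le\varepsilon\}$ satisfy

$$
|\Lambda_{l_k}|>(1-\varepsilon)|\Lambda_{r_k}|,\qquad K_{r_k}^{-1}P(B_k)\ge\exp\{-|\Lambda_{l_k}|(I_f(u_k)+\varepsilon)\}.
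$$

Consider the two halves $\{j_1<0\}$ and $\{j_1>0\}$ of a large cube $\Lambda_L$. Pack the $k$th half with disjoint cubes $i+\Lambda_{r_k}$, $i\in D_k$, leaving $O(L^{d-1})$ sites uncovered. For large $L$, the inner cubes $i+\Lambda_{l_k}$, $i\in D_k$, occupy a fraction of $\Lambda_L$ between $(1-\varepsilon)/2$ and $1/2$. So if $\theta_ix\in B_k$ for all $i\in D_k$ and both $k$, then $\bar f_L(x)$ is within $(1+2b)\varepsilon$ of $(u_1+u_2)/2$. By (2.1) and the reversed form of (2.2), this happens with probability at least

$$
\exp\{-|\Lambda_L|(\tfrac12I_f(u_1)+\tfrac12I_f(u_2)+\varepsilon)\}.
$$

As $\varepsilon$ is arbitrary, every open set $O\ni(u_1+u_2)/2$ satisfies

$$
\liminf_{L\to\infty}|\Lambda_L|^{-1}\ln P\{\bar f_L\in O\}\ge-\tfrac12I_f(u_1)-\tfrac12I_f(u_2).\tag{4.3}
$$

By (3.1), $I_f$ is thus midpoint convex, and it is convex because it is lower semicontinuous. With $u_1=u_2$, (4.3) gives the lower bound $-\inf_OI_f$ for every open $O$.

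*Half-lines.* By convexity, $I_f$ is nonincreasing to the left of $y_0$ and nondecreasing to the right. It is also continuous off $\partial\operatorname{Dom}I_f$, as a map into $[0,\infty]$. So for $y\notin\partial\operatorname{Dom}I_f$, its infima over $(y,\infty)$ and $[y,\infty)$ both equal $I_f(y\vee y_0)$, and those over $(-\infty,y)$ and $(-\infty,y]$ both equal $I_f(y\wedge y_0)$. The upper and lower bounds now give (4.1). □

## 5. Counting windows

We keep the hypotheses of Theorem 3.1. In the following lemma nothing is assumed about the probabilities of the events.

**LEMMA 5.1.** *For each $n$, let $B_n\in\mathscr F_{\Lambda_{l(n)+w}}$ and $N_n=|\{i\in T_n:\ \theta_ix\in B_n\}|$. Then, $P$-a.s.,*

$$
\ln(N_n\vee1)=\ln\big(m_nP(B_n)\vee1\big)+o(\ln n).
$$

PROOF. Write $r=l(n)+w$, $q=|\Lambda_r|$, $K=K_r$ and $p=P(B_n)$. By (3.3), $q=O(\ln n)$ and $\ln K=o(\ln n)$. Let $\xi_i$ be the indicator of $\theta_i^{-1}B_n$. By (2.1),

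$$
E\big(2^{\xi_i}\mid\mathscr F_{(i+\Lambda_r)^c}\big)\le1+Kp\le2^{2Kp},\qquad
E\big(2^{-\xi_i}\mid\mathscr F_{(i+\Lambda_r)^c}\big)\le1-\frac p{2K}\le2^{-p/(2K)}.
$$

Split $T_n$ into its $q$ residue classes modulo $(2r+1)\mathbb Z^d$. Within a class $D$ the cubes $i+\Lambda_r$ are disjoint. So, with $N_D=\sum_{i\in D}\xi_i$, (2.2) gives

$$
E\,2^{\,N_D-2Kp|D|}\le1,\qquad E\,2^{\,p|D|/(2K)-N_D}\le1.
$$

By Markov's inequality, each of these $2q$ exponents exceeds $a=(\ln n)^2$ with probability at most $2^{-a}$. Since $2q\,2^{-a}$ is summable in $n$, the Borel–Cantelli lemma shows that almost surely, for large $n$, none of them exceeds $a$. Summing over the classes, we get

$$
N_n\le2K\,m_np+qa,\qquad m_np\le2K(N_n+qa).
$$

Hence $N_n\vee1$ and $m_np\vee1$ are within a factor $2K(1+qa)$ of each other. The logarithm of this factor is $o(\ln n)$. □

PROOF OF THEOREM 3.1. Put $J=(I_f/t)\wedge1$ and

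$$
g_n^+(y)=\frac{\ln(M_n'(y)\vee1)}{\ln m_n},\qquad g_n^-(y)=\frac{\ln((m_n-M_n'(y))\vee1)}{\ln m_n}.
$$

The product $M_n(m_n-M_n)$ is within a factor $2$ of $(M_n'\vee1)((m_n-M_n')\vee1)$. So the estimator in (3.2) equals $g_n^++g_n^--2+o(1)$, uniformly in $y$.

Fix $y\notin\partial\operatorname{Dom}I_f$, and apply Lemma 5.1 to $B_n=\{\bar f_{l(n)}\ge y\}$ and to its complement. By (3.3) and (4.1), almost surely,

$$
g_n^+(y)\to g^+(y):=1-J(y\vee y_0),\qquad g_n^-(y)\to g^-(y):=1-J(y\wedge y_0).\tag{5.1}
$$

Since $J(y_0)=0$, we have $g^++g^--2=-J$. This proves (3.2) for fixed $y$.

Uniformity follows, as in Comets (1997), from Dini's argument for monotone functions. The domain of $I_f$ is an interval, so its boundary has at most two points. Fix a configuration for which (5.1) holds at all rationals outside this boundary. Let $F$ be a closed set at each point of which $J$, and hence $g^\pm$, is continuous. For $|y|>b$ we have $g_n^\pm(y)=g^\pm(y)$. Given $\varepsilon>0$, cover $F\cap[-b,b]$ by finitely many intervals $[u,v]$ with such rational endpoints, on each of which $g^\pm$ oscillates by less than $\varepsilon$. As $g_n^\pm$ is monotone,

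$$
\sup_{[u,v]}|g_n^\pm-g^\pm|\le\varepsilon+\max_{\{u,v\}}|g_n^\pm-g^\pm|,
$$

and the last term tends to $0$. So the convergence is uniform on $F$.

Finally, $J$ is continuous off $\partial\operatorname{Dom}I_f$. It is also continuous wherever $I_f\ge t$, because it is lower semicontinuous and takes its maximal value $1$ there. Thus $F$ may be any closed set disjoint from $\partial\operatorname{Dom}I_f$, and $F=\mathbb R$ is allowed when $I_f\ge t$ on that boundary. □

REMARK 5.1. The interaction entered only through (2.1). That bound holds for every translation invariant potential $\Phi$ with $\sum_{A\ni0}\|\Phi_A\|_\infty<\infty$, since the terms meeting both $\Lambda_r$ and its complement have total norm $o(|\Lambda_r|)$. Theorem 3.1 therefore holds for these potentials with the same proof. Comets (1997, Remark 5.2) indicates a separate strategy for infinite range.

REMARK 5.2. The boundary of the domain cannot be included in general. Take independent symmetric spins $\pm1$, $f(x)=x_0$, $y=-1$ and $t>\ln2$. Then $M'_n(y)=m_n$, so the left side of (3.2) is $-1$, whereas the right side is $-(\ln2)/t$. In particular, the left endpoint must be excepted in Remark 5.3 and Proposition 5.1 of Comets (1997).
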